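\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{A Short Proof of the Mean-Risk Reformulation of Distributionally
Robust Optimal Control with Bayesian Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimal control (DROC) guards against an unknown noise
distribution by taking a worst case over an ambiguity set. Ma, Chen, Xu and
Zhou~\cite{MCXZ} recently studied a DROC model whose ambiguity set is a box
around a Bayesian estimate. Their central theorem expresses the worst-case
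expectation as a convex combination of an expectation and a Conditional Value
at Risk (CVaR). Its proof uses linear programming duality and the
Rockafellar--Uryasev formula. We give a short proof that uses neither. The
distributions in the box are represented by subsets of an interval, and the
theorem becomes the fact that, among sets of a given length, a nonincreasing
function has its largest integral over the initial segment. We also give
self-contained proofs of the consistency, posterior credibility and statistical
robustness theorems for the model, the last without its Lipschitz assumptions.
\end{abstract}

\section{Introduction}
In discounted stochastic optimal control (SOC), a decision maker in state
$s\in\mathcal S$ chooses an action $a\in\mathcal A$, pays $\mathcal C(s,a,\xi)$
and moves to $g(s,a,\xi)\in\mathcal S$. Here $\mathcal S\subseteq\R^m$ and
$\mathcal A\subseteq\R^n$ are nonempty and closed, and the noise $\xi$ is drawn
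independently at each stage from a distribution $P^c$. With discount factor
$\gamma\in[0,1)$, the optimal value function solves
\begin{equation}\label{eq-true}
V^*(s)=\inf_{a\in\mathcal A}\E_{P^c}
\big[\mathcal C(s,a,\xi)+\gamma V^*(g(s,a,\xi))\big].
\end{equation}
When $P^c$ is unknown, it has to be learned. Building on the episodic Bayesian
approach of Shapiro et al.~\cite{SZLW}, Ma et al.~\cite{MCXZ} use the posterior
after $N$ observations to construct a box $\mathcal P_N$ of probability vectors,
and replace \eqref{eq-true} by
\begin{equation}\label{eq-droc}
\hat V_N^*(s)=\inf_{a\in\mathcal A}\sup_{P\in\mathcal P_N}\E_P
\big[\mathcal C(s,a,\xi)+\gamma\hat V_N^*(g(s,a,\xi))\big].
\end{equation}
Their Theorem~1 identifies the inner supremum with a mean--CVaR functional.
We regard it as the main theorem of \cite{MCXZ}, since both the convergence
analysis and the cutting-plane algorithm there are built on it.

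Identities of this type have a long history. Shapiro and Ahmed~\cite{SA} related
minimax problems with lower and upper bounds on the measure to quantile-based
mean-risk models. Jiang and Guan~\cite{JG} obtained the mean--CVaR formula for
$L_\infty$ ambiguity sets, and Huang et al.~\cite{HZG} applied it to multistage
programs. The proof in \cite{MCXZ} introduces $2J+1$ multipliers for $J$ support
points, invokes strong duality, eliminates all but one multiplier, and then
cites the minimization formula of Rockafellar and Uryasev~\cite{RU}.

Another route is to subtract the lower bounds, rescale, and cite the dual
representation of CVaR. On a finite space, however, that representation is the
same identity with zero lower bounds, so it contains the whole difficulty.
F\"ollmer and Schied~\cite{FS} prove it by a Neyman--Pearson argument. The
simplest proof we know is that of Herdegen and Munari~\cite{HM}. In the discrete
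case they locate the atom at which the tail ends, expand both sides around that
atom, prove two sign implications, and conclude by cash invariance. The
minimization form, which is needed for computation, requires a further argument.

We instead spread each atom over an interval at the outset, so that no atom
needs special treatment. The ingredients are classical. Giving the free mass to
the worst outcomes first is Dantzig's greedy rule~\cite{Dantzig}, which Givan et
al.~\cite{GLD} used for interval Markov decision processes. Its continuous form
is the bathtub principle \cite[Theorem~1.14]{LL}, and the description of CVaR on
an atomless space as a worst conditional expectation is well
known~\cite{Delbaen,EW}. None of these results is assumed below, and what we
claim is the shorter argument. The contributions are the following.
\begin{itemize}
\item \textbf{Mean-risk reformulation.} We prove \cite[Theorem~1]{MCXZ} and its
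minimization form together, from one inequality and its equality case
(Theorem~\ref{thm-main}). The proof applies to general boxes, including those
whose lower bounds all vanish.
\item \textbf{Convergence and stability.} A standard perturbation estimate gives
the convergence of values and policies \cite[Theorems~2 and~3]{MCXZ} without
set-valued analysis (Theorem~\ref{thm-conv}). Combined with
Theorem~\ref{thm-main}, it gives statistical robustness \cite[Theorem~7]{MCXZ}
with no Lipschitz assumption on costs or dynamics (Theorem~\ref{thm-qsr}). The
posterior credibility guarantee is included for completeness
(Theorem~\ref{thm-cred}).
\end{itemize}

Section~2 describes the model and contains the entire proof of the main theorem.
Sections~3 and~4 treat convergence and stability, and Section~5 concludes.

We write $[x]^+=\max\{x,0\}$, and $|B|$ for the length of a finite union $B$ of
intervals. Inequalities between vectors are componentwise, and $\|\cdot\|$ is
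the Euclidean norm.

\section{Episodic Bayesian DROC Model}
As in \cite{MCXZ}, the noise takes finitely many values. We leave aside the
trivial case of a single value.

\begin{assumption}\label{ass-support}
The support of $P^c$ is a known set
$\Xi=\{\xi^1,\ldots,\xi^J\}\subseteq\R^k$ with $J\ge2$.
\end{assumption}

This assumption is in force throughout. We identify a distribution
$P\in\mathscr P(\Xi)$ with its probability vector $(p_j)$, and a function
$h:\Xi\to\R$ with the vector of its values $h_j=h(\xi^j)$. For $0\le l\le u$ in
$\R^J$, put
\[
\mathfrak B(l,u):=\{P\in\mathscr P(\Xi):l\le P\le u\},\qquad
\bL:=\sum_{j=1}^Jl_j,\qquad \bU:=\sum_{j=1}^Ju_j .
\]

\subsection{Episodic Bayesian ambiguity sets}
Take a Dirichlet prior with parameters $\tau_{j,0}>1$. If $\xi^j$ occurs $n_j$
times among $N$ independent observations from $P^c$, the posterior $\mu_N$ is
Dirichlet with parameters $\tau_{j,N}=\tau_{j,0}+n_j$. Fix $\alpha\in(0,1)$, let
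$z>0$ be the standard normal quantile of order $1-\alpha/(2J)$, and set
\begin{equation}\label{eq-center}
M_N:=N+\sum_{j=1}^J(\tau_{j,0}-1),\qquad
\hat p_{j,N}:=\frac{\tau_{j,N}-1}{M_N},\qquad
\hat r_{j,N}:=z\sqrt{\frac{\hat p_{j,N}(1-\hat p_{j,N})}{M_N}}.
\end{equation}
The ambiguity set of \cite{MCXZ}, with center $\hat P_N=(\hat p_{j,N})$ and radii
$\hat r_N=(\hat r_{j,N})$, is
\begin{equation}\label{eq-box}
\mathcal P_N:=\mathfrak B(l,u),\qquad
l_j=\max\{0,\hat p_{j,N}-\hat r_{j,N}\},\quad
u_j=\min\{1,\hat p_{j,N}+\hat r_{j,N}\}.
\end{equation}
It satisfies $\bL<1<\bU$, because $l_j<\hat p_{j,N}<u_j$ for all $j$.

\subsection{Mean-risk reformulation}
For $R\in\mathscr P(\Xi)$ and $\upsilon\in(0,1)$, the CVaR of $h$ is the average
of its quantiles above level $\upsilon$:
\begin{equation}\label{eq-cvar}
\CVaR_R^\upsilon[h]:=\frac1{1-\upsilon}\int_\upsilon^1F^{-1}(y)\,dy,
\qquad F^{-1}(y):=\inf\{x:R(h\le x)\ge y\}.
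\end{equation}
The main theorem reads as follows. Theorem~1 of \cite{MCXZ} is \eqref{eq-main}
for the box \eqref{eq-box} with $\bL>0$ and
$h(\xi)=\mathcal C(s,a,\xi)+\gamma V(g(s,a,\xi))$, where $V$ is the value
function.

\begin{theorem}[Mean-risk reformulation]\label{thm-main}
Let $0\le l\le u$ with $\bL<1<\bU$, and define
\[
P^l:=\frac{l}{\bL},\qquad P^{u-l}:=\frac{u-l}{\bU-\bL},\qquad
\upsilon:=\frac{\bU-1}{\bU-\bL},
\]
where $\bL\,\E_{P^l}[h]$ is read as $0$ if $\bL=0$. Then, for every
$h:\Xi\to\R$,
\begin{align}
\max_{P\in\mathfrak B(l,u)}\E_P[h]
&=\bL\,\E_{P^l}[h]+(1-\bL)\,\CVaR^\upsilon_{P^{u-l}}[h]\label{eq-main}\\
&=\min_{t\in\R}\Big\{\sum_{j=1}^Jl_jh_j+(1-\bL)t
+\sum_{j=1}^J(u_j-l_j)[h_j-t]^+\Big\},\label{eq-min}
\end{align}
and the minimum is attained at one of the values $h_j$.
\end{theorem}

\begin{proof}
Label the points so that $h_1\ge\dots\ge h_J$. Cut $[\bL,\bU)$, from left to
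right, into half-open intervals $I_1,\ldots,I_J$ of lengths $u_j-l_j$, and let
$H=h_j$ on $I_j$. Read from right to left and rescaled to unit length, $H$ is
the quantile function of $h$ under $P^{u-l}$, that is,
$F^{-1}(y)=H(\bU-(\bU-\bL)y)$. So \eqref{eq-cvar} says that
\[
(1-\bL)\,\CVaR^\upsilon_{P^{u-l}}[h]=\int_{\bL}^1H .
\]
The members of $\mathfrak B(l,u)$ are exactly the vectors $p_j=l_j+|B\cap I_j|$,
where $B\subseteq[\bL,\bU)$ is a finite union of intervals with $|B|=1-\bL$.
(Given $P$, take a piece of length $p_j-l_j$ from each $I_j$.) For such a
vector, $\E_P[h]=\sum_jl_jh_j+\int_BH$, and for every $t\in\R$,
\begin{equation}\label{eq-key}
\int_BH=(1-\bL)t+\int_B(H-t)\ \le\ (1-\bL)t+\int_{\bL}^{\bU}[H-t]^+ .
\end{equation}
Since $H$ is nonincreasing, equality holds for $B=[\bL,1)$ and $t=H(1)$. Hence
$\int_{\bL}^1H$ is both the maximum over $B$ of the left side of \eqref{eq-key}
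and the minimum over $t$ of the right side. Adding $\sum_jl_jh_j$ gives
\eqref{eq-main} and \eqref{eq-min}.
\end{proof}

\begin{remark}
The proof explains the level $\upsilon$: it is the fraction of $[\bL,\bU)$ lying
to the right of $1$. The equality of \eqref{eq-main} and \eqref{eq-min} is the
Rockafellar--Uryasev formula, which here is a conclusion. The theorem is
therefore also proved for a reader who takes that formula as the definition of
CVaR. Ties among the $h_j$ and empty intervals $I_j$ need no separate treatment.
Neither does the case $\bL=0$, which is excluded in \cite{MCXZ} but occurs in
early episodes whenever $M_N\hat p_{j,N}\le z^2(1-\hat p_{j,N})$ for all $j$.
\end{remark}

\section{Convergence Analysis}
We now compare \eqref{eq-droc} with \eqref{eq-true}. It is convenient to treat
both as instances of one equation, with ambiguity sets $\mathcal P_N$ and
$\{P^c\}$.

\subsection{Weighted supremum norm setting}
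Fix a continuous $w:\mathcal S\to[1,\infty)$, and let $\mathscr V$ be the Banach
space of functions $V:\mathcal S\to\R$ with
$\|V\|_w:=\sup_s|V(s)|/w(s)<\infty$. The following is
\cite[Assumption~2]{MCXZ}; the setting goes back to Wessels~\cite{Wessels}.

\begin{assumption}\label{ass-weight}
$\mathcal A$ is compact, and $\mathcal C(\cdot,\cdot,\xi)$ and
$g(\cdot,\cdot,\xi)$ are continuous for every $\xi$. For some constants
$\bar{\mathcal C}_w>0$ and $\kappa_w\ge0$ with $\gamma_w:=\gamma\kappa_w<1$, the
bounds $|\mathcal C(s,a,\xi)|\le\bar{\mathcal C}_ww(s)$ and
$w(g(s,a,\xi))\le\kappa_ww(s)$ hold for all $(s,a,\xi)$.
\end{assumption}

For a nonempty compact $\mathcal P\subseteq\mathscr P(\Xi)$ and
$V\in\mathscr V$, write
\[
\rho_{\mathcal P}(h):=\max_{P\in\mathcal P}\E_P[h],\quad
h^V_{s,a}:=\mathcal C(s,a,\cdot)+\gamma V(g(s,a,\cdot)),\quad
(\mathcal L_{\mathcal P}V)(s):=\inf_{a\in\mathcal A}\rho_{\mathcal P}(h^V_{s,a}).
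\]
The functional $\rho_{\mathcal P}$ vanishes at $0$ and is $1$-Lipschitz for
$\|\cdot\|_\infty$. Assumption~\ref{ass-weight} gives
\begin{equation}\label{eq-basic}
\|h^V_{s,a}\|_\infty\le(\bar{\mathcal C}_w+\gamma_w\|V\|_w)\,w(s),\qquad
\|h^V_{s,a}-h^{V'}_{s,a}\|_\infty\le\gamma_w\|V-V'\|_w\,w(s).
\end{equation}
Thus $\mathcal L_{\mathcal P}$ is a $\gamma_w$-contraction of $\mathscr V$. Its
unique fixed point $V_{\mathcal P}$ satisfies
$\|V_{\mathcal P}\|_w\le\bar{\mathcal C}_w+\gamma_w\|V_{\mathcal P}\|_w$, whence
\begin{equation}\label{eq-bound}
\|h^{V_{\mathcal P}}_{s,a}\|_\infty\le\frac{\bar{\mathcal C}_w}{1-\gamma_w}\,w(s).
\end{equation}
The iterates of $\mathcal L_{\mathcal P}$ starting from $0$ are continuous
because $\mathcal A$ is compact, and they converge locally uniformly because $w$
is continuous. So $V_{\mathcal P}$ and
$Q_{\mathcal P}(s,a):=\rho_{\mathcal P}(h^{V_{\mathcal P}}_{s,a})$ are
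continuous, and $V_{\mathcal P}(s)=\min_aQ_{\mathcal P}(s,a)$. In particular,
optimal actions exist at every state.

The next lemma is the usual perturbation bound for contractions, which is also
used in \cite{MCXZ}. We state it for $Q_{\mathcal P}$, so that it controls
actions as well as values. Put $K:=\bar{\mathcal C}_w/(1-\gamma_w)^2$.

\begin{lemma}\label{lem-pert}
Let Assumption~\ref{ass-weight} hold. If
$|\rho_{\mathcal P}(h)-\rho_{\mathcal P'}(h)|\le\varepsilon\|h\|_\infty$ for all
$h$, then
\[
\|V_{\mathcal P}-V_{\mathcal P'}\|_w\ \le\
D:=\sup_{s,a}\frac{|Q_{\mathcal P}(s,a)-Q_{\mathcal P'}(s,a)|}{w(s)}
\ \le\ K\varepsilon .
\]
\end{lemma}

\begin{proof}
By \eqref{eq-bound}, $D$ is finite. Minimizing over $a$ gives the first
inequality. To pass from $Q_{\mathcal P}$ to $Q_{\mathcal P'}$, change first the
value function and then the functional. By \eqref{eq-basic} and
\eqref{eq-bound}, this yields
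$D\le\gamma_wD+\varepsilon\bar{\mathcal C}_w/(1-\gamma_w)$.
\end{proof}

\subsection{Asymptotic convergence of value function and optimal policy}
We have $\hat V_N^*=V_{\mathcal P_N}$ and $V^*=V_{\{P^c\}}$. Let
$\hat\pi_N^*(s)$ be any minimizer of $Q_{\mathcal P_N}(s,\cdot)$, and let
$\mathcal A^*(s)$ be the set of minimizers of $Q_{\{P^c\}}(s,\cdot)$.

\begin{theorem}[Consistency]\label{thm-conv}
Under Assumption~\ref{ass-weight},
\[
\|\hat V_N^*-V^*\|_w\le K\varepsilon_N,\qquad
\varepsilon_N:=\|\hat P_N-P^c\|_1+\|\hat r_N\|_1 .
\]
Almost surely, $\varepsilon_N\to0$ and
$\operatorname{dist}(\hat\pi_N^*(s),\mathcal A^*(s))\to0$ for every
$s\in\mathcal S$.
\end{theorem}

\begin{proof}
Every $P\in\mathcal P_N$ has $\|P-P^c\|_1\le\varepsilon_N$, so
Lemma~\ref{lem-pert} applies to $\mathcal P_N$ and $\{P^c\}$ with
$\varepsilon=\varepsilon_N$. It gives the stated bound, and also
\[
Q_{\{P^c\}}(s,\hat\pi_N^*(s))\le\hat V_N^*(s)+K\varepsilon_Nw(s)
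\le V^*(s)+2K\varepsilon_Nw(s).
\]
By \eqref{eq-center} and the strong law of large numbers, $\varepsilon_N\to0$
almost surely. On that event, continuity of $Q_{\{P^c\}}$ puts every cluster
point of $(\hat\pi_N^*(s))_N$ in $\mathcal A^*(s)$. Since $\mathcal A$ is
compact, the distance tends to zero.
\end{proof}

\subsection{Posterior credibility guarantee}
The value $V^\pi_P$ of a policy $\pi$ under a distribution $P$ is the fixed point
of the monotone contraction $(\mathcal L^\pi_PV)(s):=\E_P[h^V_{s,\pi(s)}]$. The
next result is \cite[Theorem~4]{MCXZ}. We keep the monotonicity argument given
there and add a verification of the credibility level.

\begin{theorem}[Posterior credibility]\label{thm-cred}
Under Assumption~\ref{ass-weight},
\[
\mu_N\big\{P:V_P^{\hat\pi_N^*}\le\hat V_N^*\big\}\ \ge\ \mu_N(\mathcal P_N)
\ \ge\ 1-\alpha+o(1).
\]
The first inequality holds for every sample, and the second holds almost surely
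as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $\pi=\hat\pi_N^*$ and $P\in\mathcal P_N$. Then
$\mathcal L^\pi_P\hat V_N^*\le\hat V_N^*$, so the iterates of $\mathcal L^\pi_P$
starting from $\hat V_N^*$ decrease to $V^\pi_P$. This proves the first
inequality.

Under $\mu_N$, the coordinate $p_j$ has the Beta law with parameters
$\tau_{j,N}$ and $\sum_{i\ne j}\tau_{i,N}$. Since $0<p_j^c<1$, almost surely both
parameters tend to infinity, the mean is $\hat p_{j,N}+O(1/N)$, and the standard
deviation is asymptotic to $\hat r_{j,N}/z$, which is of order $N^{-1/2}$. A
standardized Beta law tends to the standard normal law when both parameters tend
to infinity. Hence $\mu_N\{|p_j-\hat p_{j,N}|>\hat r_{j,N}\}\to\alpha/J$, and a
union bound over $j$ finishes the proof.
\end{proof}

\section{Stability Analysis}
Finally, we let the sampling distribution vary. Regard $\hat V_N^*(s)/w(s)$ as a
function of the sample, and let $\Lambda_N^s(P)$ be its law when the $N$
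observations are drawn independently from $P$. Let $\mathsf d_K$ be the
Kantorovich distance, that is, the supremum of the difference of the
expectations of $f$ over all $1$-Lipschitz functions $f$. Put
$\delta_\Xi:=\min_{i\ne j}\|\xi^i-\xi^j\|$.

Theorem~7 of \cite{MCXZ} states that $\Lambda_N^s$ is Lipschitz for
$\mathsf d_K$, uniformly in $N$ and $s$. In addition to
Assumption~\ref{ass-weight}, it requires $\mathcal C$ and $g$ to be Lipschitz in
$s$ and in $\xi$, with $\gamma L_g<1$ for the modulus $L_g$ of $g$ in $s$.
Formula \eqref{eq-min} makes these conditions unnecessary.

\begin{theorem}[Quantitative statistical robustness]\label{thm-qsr}
Under Assumption~\ref{ass-weight}, for all $N$, all $s\in\mathcal S$ and all
$P,\tilde P\in\mathscr P(\Xi)$,
\[
\mathsf d_K\big(\Lambda_N^s(P),\Lambda_N^s(\tilde P)\big)
\le2(1+z)K\,\|P-\tilde P\|_1
\le\frac{4(1+z)K}{\delta_\Xi}\,\mathsf d_K(P,\tilde P).
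\]
\end{theorem}

\begin{proof}
The objective in \eqref{eq-min} equals
$t+\sum_j\big(u_j[h_j-t]^+-l_j[t-h_j]^+\big)$, and it has a minimizer with
$|t|\le\|h\|_\infty$. Given two boxes as in Theorem~\ref{thm-main}, evaluate the
objective of each at such a minimizer of the other. This gives
\begin{equation}\label{eq-lip}
|\rho_{\mathfrak B(l,u)}(h)-\rho_{\mathfrak B(l',u')}(h)|
\le2\|h\|_\infty\sum_{j=1}^J\max\{|l_j-l_j'|,|u_j-u_j'|\}.
\end{equation}
Changing one observation affects only two indices $j$ in \eqref{eq-center}. For
each of them, $\hat p_{j,N}$ moves by $1/M_N$. The radius $\hat r_{j,N}$ moves by
at most $z/M_N$, because $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and $p(1-p)$ is
$1$-Lipschitz on $[0,1]$. By \eqref{eq-lip} and Lemma~\ref{lem-pert},
$\hat V_N^*(s)/w(s)$ moves by at most $4(1+z)K/M_N$.

Now draw $N$ independent pairs from a maximal coupling of $P$ and $\tilde P$. The
two samples differ in $N\|P-\tilde P\|_1/2$ places on average. Changing these
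places one at a time and using $N\le M_N$ proves the first inequality.

For the second, assume $P\ne\tilde P$ and let $G=\{\xi^j:p_j>\tilde p_j\}$. The
$1$-Lipschitz function $[\delta_\Xi-\operatorname{dist}(\cdot,G)]^+$ equals
$\delta_\Xi$ on $G$ and $0$ on $\Xi\setminus G$. Therefore
$\mathsf d_K(P,\tilde P)\ge\delta_\Xi\|P-\tilde P\|_1/2$.
\end{proof}

\begin{remark}
Inequality \eqref{eq-lip} plays the role of \cite[Lemma~2]{MCXZ}, which bounds
the Hausdorff distance of two boxes in $\|\cdot\|_\infty$ by the distance of
their centers plus the distance of their radii. That bound needs a larger
constant. With center $(\frac13,\frac13,\frac13)$, the radii $(\frac13,0,0)$ give
a singleton, while the radii $(\frac13,\frac16,\frac16)$ admit the point
$(0,\frac12,\frac12)$, at distance $\frac13>\frac16$. Nothing above depends on
that lemma.
\end{remark}

\section{Concluding remarks}
Once the slack $u-l$ is laid out along $[\bL,\bU)$ in order of decreasing cost,
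the worst-case distribution, the CVaR term and the optimal threshold can all be
read off by cutting the interval at $1$. This proves the mean-risk reformulation
of \cite{MCXZ} from the definition of CVaR alone. We have not revisited the
fixed-sample stability bounds or the cutting-plane algorithm
\cite[Theorems~5, 6 and~8]{MCXZ}. The constant in Theorem~\ref{thm-qsr}, like
the one in \cite{MCXZ}, grows as $\delta_\Xi$ decreases. A bound that survives
refinement of the support would be useful for continuous noise distributions.

\begin{thebibliography}{99}
\bibitem{Dantzig} G.~B. Dantzig. Discrete-variable extremum problems.
\emph{Operations Research}, 5(2):266--288, 1957.

\bibitem{Delbaen} F.~Delbaen. Coherent risk measures on general probability
spaces. In \emph{Advances in Finance and Stochastics}, pages 1--37. Springer,
2002.

\bibitem{EW} P.~Embrechts and R.~Wang. Seven proofs for the subadditivity of
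Expected Shortfall. \emph{Dependence Modeling}, 3(1):126--140, 2015.

\bibitem{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An
Introduction in Discrete Time}. De Gruyter, 2002.

\bibitem{GLD} R.~Givan, S.~Leach, and T.~Dean. Bounded-parameter Markov decision
processes. \emph{Artificial Intelligence}, 122:71--109, 2000.

\bibitem{HM} M.~Herdegen and C.~Munari. An elementary proof of the dual
representation of Expected Shortfall. \emph{Mathematics and Financial
Economics}, 2023. doi:10.1007/s11579-023-00346-8; arXiv:2306.14506.

\bibitem{HZG} J.~Huang, K.~Zhou, and Y.~Guan. A study of distributionally robust
multistage stochastic optimization. arXiv:1708.07930, 2017.

\bibitem{JG} R.~Jiang and Y.~Guan. Risk-averse two-stage stochastic program with
distributional ambiguity. \emph{Operations Research}, 66(5):1390--1405, 2018.

\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical
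Society, second edition, 2001.

\bibitem{MCXZ} W.~Ma, Z.~Chen, H.~Xu, and E.~Zhou. Adaptive distributionally
robust optimal control with Bayesian ambiguity sets. arXiv:2604.06936, 2026.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional
value-at-risk. \emph{Journal of Risk}, 2:21--42, 2000.

\bibitem{SA} A.~Shapiro and S.~Ahmed. On a class of minimax stochastic programs.
\emph{SIAM Journal on Optimization}, 14(4):1237--1249, 2004.

\bibitem{SZLW} A.~Shapiro, E.~Zhou, Y.~Lin, and Y.~Wang. Episodic Bayesian
optimal control with unknown randomness distributions. \emph{Operations
Research}, 2025.

\bibitem{Wessels} J.~Wessels. Markov programming by successive approximations
with respect to weighted supremum norms. \emph{Journal of Mathematical Analysis
and Applications}, 58(2):326--335, 1977.
\end{thebibliography}
\end{document}
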